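\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Confidence sequences for sampling without replacement\\ from a changing population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sequences (CS) for sampling without replacement (WoR) rely on the $N$ population values staying fixed during sampling. We remove this assumption with two comparison theorems. In the first, responses take $K$ values and may be rewritten before every draw by any rule that sees past responses but not the identities of the sampled units. The law of the first $T<N$ responses is then at most an explicit factor times their law under sampling with replacement from a slightly padded population. Every with-replacement CS and sequential test based on these responses therefore carries over, including to adaptive experiments with any number of arms. If $T/N\to f<1$ and the category proportions stay bounded away from zero, the best factor is exactly $(1-f)^{-(K-1)/2}$, its value for an urn that never changes. In the second theorem, values in $[0,1]$ follow arbitrary trajectories fixed in advance. The whole sample path, shrunk by the factor $1-\sqrt{2/(N+1)}$, is then dominated in convex order by an independent sequence, and the order of the shrinkage is optimal. This yields Hoeffding- and empirical-Bernstein-type CSs that hold until the population is exhausted.
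\end{abstract}

\section{Introduction}

In many studies each member of a finite population can be used only once, and the study lasts long enough for the quantity being measured to change. For instance:
\begin{enumerate}[(a)]
\itemsep0em
\item opinions shift while a poll is in the field, possibly because of its interim results;
\item the treatment given to the next participant depends on the outcomes of earlier ones;
\item the effect of a program on a school depends on the date at which the school receives it.
\end{enumerate}
The analyst would like to monitor such a study continuously. The tool for this is a \emph{confidence sequence} (CS) \cite{darling,howard}. Sets $(C_t)_{t\le T}$ form a $(1-\alpha)$-CS for a possibly moving target $(\theta_t)_{t\le T}$ if
\begin{equation}
\Pr(\exists t\le T:\ \theta_t\notin C_t)\le\alpha .
\end{equation}
When sampling is with replacement (WR), change causes no difficulty, because martingale CSs track the running average of the population means \cite{howard}.

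For sampling without replacement (WoR), Waudby-Smith and Ramdas \cite{wsr20} constructed CSs for categorical and for bounded data, building on Serfling's inequality \cite{serfling}. Later work sharpened these bounds and extended them to weighted designs \cite{wsr24,rlfa,sr26,mtr26}. These results assume a fixed population. The martingales behind them deduce what remains by subtracting what has been seen, which is impossible once values change.

This paper gives two general reductions from WoR sampling of a changing population to WR sampling.

The first (Theorems~\ref{thm:dom} and~\ref{thm:sharp}) treats $K$-valued responses whose drift may react to all past responses. It bounds the probability of every event by a multiple of its WR probability. When the sampling fraction tends to a limit below one and no category is rare, we find the best multiple exactly, and it is already attained by a fixed urn. For fixed urns, Stam \cite{stam} and Diaconis and Freedman \cite{df} compared the two schemes in relative entropy and total variation. Their bounds grow with the number of unit types, which is $K^m$ in an experiment with $m$ arms. Ours depends only on $K$, and it is multiplicative, so it remains informative for small $\alpha$.

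The second (Theorem~\ref{thm:cx}) treats bounded real values whose drift is arbitrary but does not react to the sample. Hoeffding \cite[Theorem~4]{h63} compared WoR and WR sampling of a fixed population for convex functions of the sum, and Shao's comparison \cite{shao} covers the maximal partial sum. We allow a different population at every draw and any convex function of the entire path. The sums that arise are the combinatorial sums of \cite{h51}. Much is known about them at a fixed time \cite{chatterjee,polaczyk}, including bounds with asymptotically optimal constants in various forms \cite{barber,chengbarber,leekim,bc}. What we add is the comparison of whole paths, which gives time-uniform bounds. We are not aware of an earlier version of either reduction.

\textbf{Outline.} Section~\ref{sec:cat} treats categorical responses and Section~\ref{sec:real} treats bounded real ones. Section~\ref{sec:adv} asks how much of the usual advantage of WoR sampling survives drift. Appendix~\ref{app:ex} returns to examples (a)--(c), and Appendix~\ref{app:proofs} contains the longer proofs.

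\subsection{Notation and the model for a changing population}\label{sec:model}

Write $[n]:=\{1,\dots,n\}$ and $a_1^t:=(a_1,\dots,a_t)$. The units are labeled by $[N]$, where $N\ge2$, and are drawn in a uniformly random order $I_1,\dots,I_N$. Let $x_s(i)$ be the response that unit $i$ would give if it were drawn at time $s$. We observe
\begin{equation}\label{eq:model}
X_s:=x_s(I_s).
\end{equation}
The drift is \emph{oblivious} if the functions $x_1,\dots,x_N$ are nonrandom. It is \emph{adaptive} if $x_s$ is determined by $(\omega,X_1^{s-1})$, where $\omega$ is any source of randomness independent of the order. An adaptive rule is defined on all response sequences, including those of probability zero. It may be unknown to the analyst. Our filtration is $\F_t:=\sigma(\omega,X_1^t)$. The model of \cite{wsr20} is the case $x_1=\dots=x_N$.

For real responses, let $\mu_s:=\frac1N\sum_i x_s(i)$. The target is $\bar\mu_t:=\frac1t\sum_{s\le t}\mu_s$, and $\bar X_t$ denotes the sample mean. The obstacle appears in the identity
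\[
\E(X_s\mid \omega,I_1^{s-1})=\mu_s-\frac1{N-s+1}\sum_{j<s}\big(x_s(I_j)-\mu_s\big).
\]
The last term involves the \emph{current} values of units drawn earlier, which are never observed. When $t$ is proportional to $N$, these biases can add up to order $\sqrt t$, as large as the sampling noise.

We use Ville's inequality \cite{ville} throughout: a nonnegative supermartingale started at one ever reaches $1/\alpha$ with probability at most $\alpha$.

\section{Categorical setting with adaptive drift}\label{sec:cat}

Let responses take values in $[K]$, and let $p_s(k):=|\{i:x_s(i)=k\}|/N$ be the population proportions at time $s$. Write $P$ for the law of $\omega$ and the responses under \eqref{eq:model}.

A WR procedure cannot simply be used unchanged. Take a fixed urn with $N/2$ zeros and $N/2$ ones. The likelihood ratio of WoR to WR sampling is a WR martingale, yet under WoR sampling it surely ends at $2^N/\binom N{N/2}\ge\sqrt N$. Some price must be paid, and the question is how much drift and adaptivity add to it.

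\subsection{A likelihood comparison with WR sampling}

Fix a horizon $1\le T<N$ and define
\begin{equation}\label{eq:kappa}
L:=\log\frac N{N-T},\qquad \kappa:=1+\frac L2+\log\Big(1+\frac L2\Big),\qquad \rho:=\frac{N+K\kappa}{N+\kappa}.
\end{equation}
The basic tool is an upper bound on the number of systems of distinct representatives.

\begin{proposition}[A rectangular permanent inequality]\label{prop:sdr}
For all sets $B_1,\dots,B_T\subseteq[N]$,
\[
\Pr(I_s\in B_s\text{ for all }s\le T)\le\prod_{s=1}^T\frac{|B_s|+\kappa}{N+\kappa}.
\]
\end{proposition}

The proof in Appendix~\ref{pf:sdr} expands the permanent along every row, as in Schrijver's proof \cite{schrijver} of Br\'egman's theorem \cite{bregman}. Applying Br\'egman's theorem itself, after appending rows of ones, gives a bound that exceeds $\prod_s(|B_s|/N)$ by a factor of order $N^{T/(2N)}$ when $|B_s|=N/2$. In Proposition~\ref{prop:sdr} that factor is bounded as long as $T/N$ stays away from one.

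For a probability vector $p$ on $[K]$, let
\[
p^\kappa(k):=\frac{Np(k)+\kappa}{N+K\kappa},
\]
which amounts to padding each category with $\kappa$ extra units. Let $Q$ be the law obtained by running the same drift rule, with the same law for $\omega$, while drawing $X_s$ from $p_s^\kappa$ given $\F_{s-1}$. Thus $Q$ is WR sampling from the padded population.

\begin{theorem}[Reduction to WR sampling under adaptive drift]\label{thm:dom}
For every adaptive drift rule, every stopping time $\tau\le T$ and every nonnegative $\F_\tau$-measurable $Z$,
\[
\E_P\big[\rho^{-\tau}Z\big]\le\E_Q[Z].
\]
In particular, $P(E)\le\rho^TQ(E)$ for all $E\in\F_T$, where
\begin{equation}\label{eq:price}
\rho^T\le e^{(K-1)\kappa T/N}\le\big(e(1+L/2)\big)^{K-1}\Big(\frac N{N-T}\Big)^{(K-1)/2}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\omega$, a time $t\le T$ and a sequence $k_1^t$. They determine the functions $x_1,\dots,x_t$ and hence the sets $B_s:=x_s^{-1}(k_s)$. The sequence is observed exactly when $I_s\in B_s$ for all $s\le t$. Proposition~\ref{prop:sdr}, with $B_s:=[N]$ for $s>t$, gives
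\[
P(X_1^t=k_1^t\mid\omega)\le\rho^t\prod_{s\le t}p_s^\kappa(k_s)=\rho^t\,Q(X_1^t=k_1^t\mid\omega).
\]
Multiply by $\rho^{-t}Z\one(\tau=t)$, sum over $k_1^t$ and $t$, and average over $\omega$. Finally, \eqref{eq:price} follows from $\rho\le1+(K-1)\kappa/N$.
\end{proof}

For binary responses, $\rho^T\le1.12$ if a tenth of the population is sampled, and $\rho^T\le2.28$ if half of it is.

\subsection{CSs for drifting proportions and adaptive experiments}

Let $\bar p_t:=\frac1t\sum_{s\le t}p_s$. Padding is affine, so under $Q$ the running average of the conditional laws of the responses is $(\bar p_t)^\kappa$. This is the quantity covered by standard martingale CSs \cite{howard}. Applying Theorem~\ref{thm:dom} to the event of miscoverage gives the following.

\begin{corollary}[Every WR CS carries over]\label{cor:transfer}
Let $(C_t)_{t\le T}$ be adapted to $(\F_t)$, and suppose it is a $(1-\alpha/\rho^T)$-CS for $(\bar p_t)^\kappa$ under $Q$. Then $\{p:p^\kappa\in C_t\}$ forms a $(1-\alpha)$-CS for $\bar p_t$ under WoR sampling.
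\end{corollary}

Now consider an experiment with finitely many arms. Unit $i$ has a fixed response $y_w(i)\in[K]$ to each arm $w$, with no restriction on how these responses are related. The arm $W_s$ is any function of $(\omega,X_1^{s-1})$, so that $x_s=y_{W_s}$. Let $\theta^\star_w$ be the vector of population proportions for arm $w$. Under $Q$ this is an ordinary i.i.d.\ bandit with parameter $(\theta^\star)^\kappa$, padded arm by arm. The prior-posterior ratio (PPR) of \cite{wsr20} therefore applies with a slightly raised threshold.

\begin{corollary}[PPR CS for adaptive experiments]\label{cor:ppr}
Let $\pi_0$ be a positive working prior density for $\theta=(\theta_w)$, and let $\pi_t$ be the posterior computed as if each arm gave i.i.d.\ responses. Then
\[
C_t:=\Big\{\theta:\ \frac{\pi_0(\theta^\kappa)}{\pi_t(\theta^\kappa)}<\frac{\rho^t}\alpha\Big\},\qquad t\le T,
\]
forms a $(1-\alpha)$-CS for $\theta^\star$.
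\end{corollary}

\begin{proof}
At $\theta^\star$ the ratio is a mixture of likelihood ratios, and hence a $Q$-martingale $M_t$ with $M_0=1$. Let $\tau$ be the first time that $M_t\ge\rho^t/\alpha$, or $T$ if there is none. Theorem~\ref{thm:dom} gives $\E_P[\rho^{-\tau}M_\tau]\le1$, and Markov's inequality finishes the proof.
\end{proof}

The factor $\rho^t$ does not involve the number of arms, and the arms need not be randomized. Padding also preserves equalities and inequalities between arms. Hence a sequential test of equal success rates, or a best-arm algorithm, that errs with probability at most $\alpha$ on Bernoulli bandits errs by time $T$ with probability at most $\rho^T\alpha$ on a finite population.

\subsection{The exact price of drift}

We now find the best constant in the limit of large populations. Let $Q_0$ denote WR sampling without padding. Fix $K\ge2$, $f\in(0,1)$ and $\delta\in(0,1/K)$, and set $T:=\lfloor fN\rfloor$. Define
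\[
\beta_N(\alpha):=\sup\{P(E):\ E\in\F_T,\ Q_0(E)\le\alpha\},
\]
where the supremum also ranges over all adaptive rules that keep every $p_s(k)$ at least $\delta$. This is the largest possible WoR error of a procedure whose WR error is at most $\alpha$.

\begin{theorem}[A fixed urn attains the worst-case factor]\label{thm:sharp}
For every $\alpha\in(0,1)$,
\[
\limsup_{N\to\infty}\beta_N(\alpha)\le(1-f)^{-(K-1)/2}\,\alpha .
\]
Moreover $\liminf_{N}\beta_N(\alpha)/\alpha\to(1-f)^{-(K-1)/2}$ as $\alpha\to0$, even if only fixed populations are allowed.
\end{theorem}

The proof is in Appendix~\ref{pf:sharp}. It uses Radhakrishnan's entropy method \cite{radha}, with the marginals as reference distributions as in \cite{ck,ar}. The lower bound also holds with $Q$ in place of $Q_0$, so the exponent $(K-1)/2$ in \eqref{eq:price} cannot be reduced.

\section{Bounded real-valued setting with oblivious drift}\label{sec:real}

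Suppose now that $x_s(i)\in[0,1]$. Adaptive drift must be excluded, because a real number can reveal a label. Indeed, let each unsampled unit $i$ have value $i/N$. An adaptive rule can then set all previously sampled units to $0$, or all to $1$. The two rules produce the same observations, while their targets $\bar\mu_t$ differ by $(t-1)/(2N)$. We therefore assume oblivious drift for the rest of the main text.

\subsection{Hoeffding's reduction for whole sample paths}

Define
\[
\gamma:=\frac1{\sqrt{2N+2}},\qquad \eta:=1-2\gamma,\qquad \widetilde X_s:=\gamma+\eta X_s .
\]
Let $Y_1,\dots,Y_N$ be independent. Each $Y_s$ equals $0$ with probability $\gamma$, equals $1$ with probability $\gamma$, and is otherwise a uniform draw from $x_s(1),\dots,x_s(N)$. Both $Y_s$ and $\widetilde X_s$ have mean $\widetilde\mu_s:=\gamma+\eta\mu_s$.

\begin{theorem}[Convex domination under oblivious drift]\label{thm:cx}
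For all functions $x_1,\dots,x_N:[N]\to[0,1]$ and every continuous convex $F:[0,1]^N\to\mathbb R$,
\begin{equation}\label{eq:cx}
\E F(\widetilde X_1,\dots,\widetilde X_N)\le\E F(Y_1,\dots,Y_N).
\end{equation}
Conversely, any choice of $\gamma$ for which this statement holds satisfies $\gamma\ge(1-o(1))/\sqrt{2\pi N}$ along even $N$.
\end{theorem}

Our $\gamma$ is thus asymptotically within a factor $\sqrt\pi$ of the best possible. The proof in Appendix~\ref{pf:cx} reveals the draws in an auxiliary random order, a device also used in \cite{radha,barber}. In that order we build surrogate observations whose conditional laws are dominated by those of the $Y_s$, and whose average over auxiliary orders is exactly $\widetilde X_s$. Once the surrogates have been replaced by independent variables, the auxiliary order plays no further role, and Ville's inequality can be applied in the true order of time.

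Tail bounds follow by a standard conversion \cite{pinelis,bentkus}.

\begin{corollary}[Transfer of tail bounds]\label{cor:tail}
Let $F$ be continuous and convex, and suppose $\Pr(F(Y_1^N)\ge z)\le e^{-z}$ for all $z\ge0$. Then $\Pr(F(\widetilde X_1^N)\ge\log(e/\alpha))\le\alpha$ for every $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
With $z:=\log(1/\alpha)$, the probability is at most $\E(F(\widetilde X_1^N)-z)_+\le\E(F(Y_1^N)-z)_+\le e^{-z}$.
\end{proof}

The running maximum of the logarithm of a mixture of exponentials of affine functions is convex. So the corollary applies to Hoeffding, Bennett and Bernstein supermartingales with nonrandom tuning parameters, and to all of their mixtures.

\subsection{Hoeffding-type bounds}

Fix a tuning parameter $m>0$. Robbins' normal mixture boundary \cite{robbins,howard} for observations in $[0,1]$ is
\[
u(v,\alpha):=\sqrt{\frac{v+m}2\,\log\Big(\frac1\alpha\sqrt{\frac{v+m}m}\Big)} .
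\]
With independent observations, $\bar X_t\pm u(t,\alpha)/t$ is a $(1-\alpha)$-CS for $\bar\mu_t$.

\begin{theorem}[A Hoeffding-type CS under oblivious drift]\label{thm:hoef}
For all functions $x_1,\dots,x_N:[N]\to[0,1]$,
\[
C_t^H:=\bar X_t\pm\frac{u(t,\alpha/e)}{\eta\,t},\qquad t\in[N],\qquad\text{forms a $(1-\alpha)$-CS for $\bar\mu_t$.}
\]
\end{theorem}

The proof is in Appendix~\ref{pf:cs}. Compared with independent sampling, $\log(1/\alpha)$ increases by one and the width is divided by $\eta=1-O(N^{-1/2})$. Neither cost grows as $t$ approaches $N$.

\subsection{Empirical Bernstein-type bounds}

Empirical Bernstein CSs usually center each observation at a running sample mean \cite{howard,wsr20}, and the resulting process is not convex in the data. We center instead at $\bar\mu_{s-1}$. This number is unknown but nonrandom, and the CS itself locates it.

Let $\psi(\lambda):=-\log(1-\lambda)-\lambda$. Fix numbers $\lambda_j\in(0,1)$ and weights $w_j>0$ with $\sum_jw_j\le1$, for example $\lambda_j=2^{-j}$ and $w_j=1/(j(j+1))$.

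\begin{theorem}[An empirical Bernstein-type CS under oblivious drift]\label{thm:eb}
Set $C_0^E:=\{1/2\}$ and define recursively
\begin{align*}
\widehat V_t&:=\frac{\gamma t}\eta+\sum_{s=1}^t\ \max_{c\in C^E_{s-1}}(X_s-c)^2,\\
C_t^E&:=[0,1]\cap\left(\bar X_t\pm\inf_j\frac{\psi(\lambda_j)\widehat V_t+\eta^{-1}\log\big(2e/(\alpha w_j)\big)}{t\lambda_j}\right),
\end{align*}
where the intervals are closed. For all functions $x_1,\dots,x_N:[N]\to[0,1]$, the sequence $(C_t^E)_{t\in[N]}$ forms a $(1-\alpha)$-CS for $\bar\mu_t$.
\end{theorem}

The proof is also in Appendix~\ref{pf:cs}.

\section{What remains of the advantage of sampling WoR}\label{sec:adv}

For a fixed population, WoR intervals can be much shorter than WR intervals \cite{serfling,wsr20}. No interval that is valid under unrestricted drift can keep this advantage.

\begin{proposition}[No advantage under unrestricted drift]\label{prop:noadv}
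Let $C_t$ be a $(1-\alpha)$ confidence interval for $\bar\mu_t$ under every oblivious drift in $[0,1]$. Widen it by $t^{-1/2}N^{-1/4}$ on each side. The result covers the mean of any $t$ i.i.d.\ observations in $[0,1]$ with probability at least $1-\alpha-1/(4\sqrt N)$.
\end{proposition}

\begin{proof}
Draw all the $x_s(i)$ independently from a law with mean $\mu$. The observations are then i.i.d.\ from that law, and $\bar\mu_t$ has mean $\mu$ and variance at most $1/(4Nt)$. Apply Chebyshev's inequality.
\end{proof}

WR sampling is therefore the right benchmark for Section~\ref{sec:real}. The advantage returns if the units are known to move nearly in parallel.

\begin{proposition}[The advantage survives small drift]\label{prop:small}
Suppose that $x_s(i)=c(i)+d_s(i)$, where $c$ and the $d_s$ are nonrandom, $c$ takes values in $[0,1]$, and each $d_s$ takes values in some interval of known length $b>0$. Let $v_t:=\sum_{s\le t}N^2/(N-s)^2$. Then
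\[
\bar X_t\pm\frac1t\left[\Big(1-\frac tN\Big)u\Big(v_t,\frac\alpha2\Big)+\frac b\eta\,u\Big(t,\frac\alpha{2e}\Big)\right],\qquad t<N,
\]
forms a $(1-\alpha)$-CS for $\bar\mu_t$.
\end{proposition}

\begin{proof}
Let $\bar c$ be the mean of $c$. The process $\frac N{N-t}\sum_{s\le t}(c(I_s)-\bar c)$ is a martingale whose $t$th increment has conditional range at most $N/(N-t)$ \cite{serfling}. By Hoeffding's lemma, the mixture identity \eqref{eq:mix} and Ville's inequality, it stays within $\pm u(v_t,\alpha/2)$ with probability at least $1-\alpha/2$. Apply Theorem~\ref{thm:hoef} at level $\alpha/2$ to the functions $(d_s-\min_id_s(i))/b$, and add the two bounds.
\end{proof}

Since $(1-t/N)^2v_t\le1+t(1-t/N)$, the width is of order $(\sqrt{1-t/N}+b)/\sqrt t$ for fixed $m$, up to a logarithmic factor. Drift of size $b$ thus costs about $b/\sqrt t$, whereas treating it as a bias would cost $b$. A trend shared by all units costs nothing.

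\section{Summary}

We gave two reductions from WoR sampling of a changing population to WR sampling. For categorical responses under adaptive drift, every procedure based on the responses carries over with an explicit factor in its error probability. In large populations with no rare category, the best such factor is that of a fixed urn. For bounded responses under oblivious drift, every convex inequality for independent observations carries over after a shrinkage of optimal order, which gives CSs valid up to the last draw.

Three questions remain open. The finite-sample factor \eqref{eq:price} has the right exponent but is larger than the limit in Theorem~\ref{thm:sharp}. We do not know the exact limit when rare categories are allowed. We also do not know whether the factor $e$ in Theorems~\ref{thm:hoef} and~\ref{thm:eb} is needed.

\appendix

\section{Three examples}\label{app:ex}

\subsection*{A. A poll that moves opinion (categorical)}
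A pollster calls the members of a registry in random order and publishes the running totals. Suppose everyone's opinion may change in response to outside events and to those totals, but does not otherwise depend on who has been called. Corollary~\ref{cor:transfer} gives a CS for the support in the whole registry, averaged over the period of the poll.

\subsection*{B. An experiment on a closed list of users (binary)}
A service tries many variants of a message, shows each user one of them, and chooses variants with a bandit algorithm. The success rate of a variant among the remaining users is not determined by its overall rate and the data, since most earlier users saw a different variant. Corollary~\ref{cor:ppr} nevertheless covers the population success rates of all variants.

\subsection*{C. A staggered rollout (bounded real-valued)}
In Example D of \cite{wsr20}, schools receive a program in random order and each has a fixed outcome. Suppose instead that a school's outcome may depend arbitrarily on its own starting date, though not on the dates of other schools. Theorems~\ref{thm:hoef} and~\ref{thm:eb} cover the mean outcome over all schools and all dates so far.

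\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sdr}}\label{pf:sdr}

We fix $N-T$ and use induction on $T$. Write $r_s:=|B_s|$, and let $\Pi$ be the probability to be bounded. The case $T=1$ is the inequality $r_1/N\le(r_1+\kappa)/(N+\kappa)$. Let $T\ge2$, and assume that every $r_s\ge1$, since otherwise $\Pi=0$. Let $L'$ and $\kappa'$ be the values of \eqref{eq:kappa} for the pair $(N-1,T-1)$. Define
\[
v_s:=r_s+\kappa'-1,\qquad V:=N+\kappa'-1,\qquad w(y):=y\log(1+1/y).
\]
Because $\kappa'\ge1$, we have $\kappa'\le v_s\le V$, $V\ge N$ and $r_s/N\le v_s/V$.

\paragraph{Step 1.} Put
\[
G:=\prod_{s=1}^T\frac{v_s+1}V,\qquad d_i:=\sum_{s:\,i\in B_s}\log(1+1/v_s).
\]
Given $I_s=i$, the other $T-1$ draws are a WoR sample from $[N]\setminus\{i\}$. The induction hypothesis therefore gives, for each $s$,
\[
\Pi\le\frac1N\sum_{i\in B_s}\prod_{j\ne s}\frac{v_j+1-\one(i\in B_j)}V=\frac{GV}{Nv_s}\sum_{i\in B_s}e^{-d_i}.
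\]
Multiply by $w(v_s)/V$ and sum over $s$. With $z:=\sum_sw(v_s)/V$, this yields
\begin{equation}\label{eq:load}
z\,\Pi\le\frac GN\sum_{i=1}^Nd_ie^{-d_i}.
\end{equation}

\paragraph{Step 2.} Since $0<w\le1$, we have $0<z\le1$. Also
\[
\frac1N\sum_id_i=\sum_s\frac{r_s}N\log(1+1/v_s)\le z .
\]
The function equal to $de^{-d}$ on $[0,1]$ and to $1/e$ on $[1,\infty)$ is concave, nondecreasing and at least $de^{-d}$. By Jensen's inequality, the right side of \eqref{eq:load} is at most $Gze^{-z}$. Using $e^{w(V)/V}=(V+1)/V$, we obtain
\begin{equation}\label{eq:onestep}
\Pi\le Ge^{-z}=\prod_{s=1}^T\frac{v_s+1}{V+1}\exp\Big\{\frac{w(V)-w(v_s)}V\Big\}.
\end{equation}

\paragraph{Step 3.} Let $\Delta:=\kappa-\kappa'>0$. The $s$th factor in \eqref{eq:onestep} is at most $(r_s+\kappa)/(N+\kappa)=(v_s+1+\Delta)/(V+1+\Delta)$ if and only if
\[
\frac1V\int_{v_s}^Vw'(y)\,dy\le\int_{v_s}^V\frac{\Delta\,dy}{(y+1)(y+1+\Delta)} .
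\]
The trapezoid bound $\log(1+1/y)\le\frac12\big(\frac1y+\frac1{y+1}\big)$ gives $w'(y)\le1/(2y(y+1))$. As $V\ge N$, it suffices that $\Delta(2Ny-1)\ge y+1$ for all $y\ge\kappa'$. This in turn follows from
\begin{equation}\label{eq:Delta}
(2N-1)\Delta\ge1+1/\kappa'.
\end{equation}
To prove \eqref{eq:Delta}, put $h:=L-L'=\log\frac N{N-1}$, so that $\frac2{2N-1}\le h\le\frac1{N-1}$. Since $T\ge2$, we have $L'\ge\log\frac{N-1}{N-2}\ge\frac2{2N-3}$. Hence
\[
\log(1+L'/2)\ge\log\Big(1+\frac1{2N-3}\Big)\ge\frac1{2N-2}\ge\frac h2,
\]
which says that $\kappa'\ge1+L/2$. Finally $\kappa$ is a concave function of $L$, so
\[
\Delta\ge\frac h2\Big(1+\frac1{1+L/2}\Big)\ge\frac{1+1/\kappa'}{2N-1}.
\]
This proves \eqref{eq:Delta} and completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

In Steps 1--3 we write $f$ for $T/N$, which converges to the $f$ of the theorem. Keep the notation $\Pi$ and $r_s$ of Appendix~\ref{pf:sdr}. We first show that, uniformly over sets with all $r_s\ge\delta N$,
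\begin{equation}\label{eq:asym}
\log\frac\Pi{\prod_s(r_s/N)}\le\frac L2\Big(\frac1T\sum_{s=1}^T\frac N{r_s}-1\Big)+o(1).
\end{equation}

\paragraph{Step 1.} Assume $\Pi>0$, and let $J_1^T$ have the law of $I_1^T$ conditioned on $I_s\in B_s$ for all $s$. Let $\nu_s$ be the law of $J_s$ and $\nu_s^0$ the uniform law on $B_s$. Put $D_s:=\mathrm{KL}(\nu_s\|\nu_s^0)$ and $g:=\sum_s\nu_s$. The entries of $g$ lie in $[0,1]$ and average to $f$. Define the concave function $\phi$ and the constant $a$ by
\[
\phi(y):=\int_0^1\log(1-uy)\,du,\qquad a:=-\phi'(f)=\int_0^1\frac{u\,du}{1-uf}.
\]
By Stirling's formula, the entropy of $J_1^T$ is
\begin{equation}\label{eq:H}
H(J_1^T)=\log\Pi+\log\frac{N!}{(N-T)!}=\log\Pi+T\log N+T\phi(f)+\frac L2+o(1).
\end{equation}
Reveal the $J_s$ in increasing order of independent uniform variables $U_s\in[0,1]$. Set
\[
W_s:=\sum_{j\ne s}\nu_s(J_j)<1,\qquad Z_s:=\sum_{j\ne s}\one(U_j<U_s)\,\nu_s(J_j).
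\]
When $J_s$ is revealed, the unused units have $\nu_s$-mass $1-Z_s$. Bound the conditional entropy of $J_s$ by its cross-entropy with $\nu_s$ conditioned on those units. The chain rule then gives
\begin{equation}\label{eq:chain}
H(J_1^T)\le\sum_s\big[\log r_s-D_s+\E\log(1-Z_s)\big].
\end{equation}
Let $\Gamma_s:=\E\phi(W_s)-\E\log(1-Z_s)$. Since $\E(Z_s\mid J_1^T,U_s)=U_sW_s$, Jensen's inequality shows that $\Gamma_s\ge0$. Moreover $\E W_s=\langle\nu_s,g\rangle-\|\nu_s\|_2^2$, so
\[
\sum_s(\E W_s-f)=\|g-f\|_2^2-\sum_s\Big(\frac1{r_s}+\|\nu_s-\nu_s^0\|_2^2\Big).
\]
Combining this with \eqref{eq:H}, \eqref{eq:chain} and the tangent bound $\phi(y)\le\phi(f)-a(y-f)$, we get
\begin{equation}\label{eq:master}
\log\frac\Pi{\prod_s(r_s/N)}\le\sum_s\Big(\frac a{r_s}-\Gamma_s\Big)-\frac L2-\sum_s\big(D_s-a\|\nu_s-\nu_s^0\|_2^2\big)-a\|g-f\|_2^2+o(1).
\end{equation}

\paragraph{Step 2.} For $y\in[0,1]$ and $y_0\in(0,1)$,
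\[
y\log\frac y{y_0}-y+y_0=(y-y_0)^2\int_0^1\frac{(1-\theta)\,d\theta}{y_0+\theta(y-y_0)}\ge(y-y_0)^2\Big(\log\frac1{y_0}-1\Big),
\]
because the integral is smallest at $y=1$. Thus $D_s\ge(\log r_s-1)\|\nu_s-\nu_s^0\|_2^2\ge2a\|\nu_s-\nu_s^0\|_2^2$ for large $N$.

Note that $\sum_s1/r_s\le1/\delta$. If $\frac12\sum_sD_s+a\|g-f\|_2^2>a/\delta$, the right side of \eqref{eq:master} is at most $o(1)$ and \eqref{eq:asym} follows. We may therefore assume that $\sum_sD_s$ and $\|g-f\|_2$ are bounded.

Call $s$ \emph{good} if $D_s\le N^{-1/2}$. All but $O(\sqrt N)$ indices are good. Uniformly over good $s$, Pinsker's inequality gives $\varepsilon_s:=\|\nu_s-\nu_s^0\|_1=o(1)$, and
\begin{equation}\label{eq:EW}
|\E W_s-f|\le\varepsilon_s+\|\nu_s^0\|_2\,\|g-f\|_2+\|\nu_s\|_2^2=o(1).
\end{equation}

\paragraph{Step 3.} We bound $\Gamma_s$ from below for good $s$. Condition on $J_1^T$ and on $U_s=u$. With $y:=1-uW_s$ and $b_j:=\nu_s(J_j)$,
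\[
1-Z_s=y-\sum_{j\ne s}b_j(\xi_j-u),
\]
where the $\xi_j$ are independent Bernoulli$(u)$ variables. Hold $y$ fixed. The expected logarithm of the right side is concave in each $b_j$ and has zero derivative at $b_j=0$. So it does not decrease if each $b_j$ is lowered to $b_j':=\min(b_j,1/r_s)$. The argument of the logarithm stays at least $1-W_s>0$ throughout.

Let $\zeta:=\sum_{j\ne s}b'_j(\xi_j-u)$. Then $\E\zeta=0$ and $|\E\zeta^3|\le\E\zeta^2/r_s$. For $J_j\in B_s$ we have
\[
r_s(b_j')^2\ge b_j-|b_j-1/r_s|,
\]
and the $J_j$ are distinct. Summing gives $\E\zeta^2\ge u(1-u)(W_s-\varepsilon_s)_+/r_s$.

Now use $\log(1-x)\le-x-x^2/2-x^3/3$, valid for all $x<1$. For $u\le1-N^{-1/2}$ we have $r_sy\ge\delta\sqrt N$, and hence
\[
\log y-\E\big[\log(1-Z_s)\mid J_1^T,U_s=u\big]\ge(1-o(1))\,\frac{u(1-u)(W_s-\varepsilon_s)_+}{2r_s(1-uW_s)^2}.
\]
For larger $u$ the left side is still nonnegative. The right side is convex in $W_s$. Average over $J_1^T$, apply \eqref{eq:EW} and integrate over $u$ to obtain
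\[
r_s\Gamma_s\ge\int_0^1\frac{fu(1-u)}{2(1-uf)^2}\,du-o(1)=\int_0^1\frac{u-1/2}{1-uf}\,du-o(1)=a-\frac L{2f}-o(1).
\]
The first equality is integration by parts. Indices that are not good contribute $o(1)$ to $\sum_s1/r_s$. Substituting into \eqref{eq:master} proves \eqref{eq:asym}.

\paragraph{Step 4.} Apply \eqref{eq:asym} to each response sequence, as in the proof of Theorem~\ref{thm:dom}. With $S:=\frac1T\sum_{s\le T}1/p_s(X_s)$,
\[
P(E)\le(1+o(1))\,\E_{Q_0}\big[\one_E\,e^{L(S-1)/2}\big].
\]
Under $Q_0$, the variable $1/p_s(X_s)$ is at most $1/\delta$ and has conditional mean $K$. So $S\le1/\delta$ and $\E_{Q_0}(S-K)^2\le1/(T\delta^2)$. It follows that
\[
P(E)\le(1-f)^{-(K-1)/2}Q_0(E)+o(1),
\]
uniformly over rules and events. This is the upper bound.

\paragraph{Step 5.} For the lower bound, take a fixed urn whose $K$ counts differ by at most one. Let $\chi$ be Pearson's statistic for the first $T$ draws. It converges in law to $\chi^2_{K-1}$ under $Q_0$, and also under $Q$, whose proportions differ by $O(1/N)$. Under $P$, the central limit theorem for simple random sampling \cite{hajek} multiplies the limiting covariance of the counts by $1-f$, so $\chi$ converges to $(1-f)\chi^2_{K-1}$.

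Let $c_\alpha$ be the $\alpha$-quantile of $\chi^2_{K-1}$. The events $\{\chi\le c\}$ with $c\uparrow c_\alpha$ show that
\[
\liminf_N\frac{\beta_N(\alpha)}\alpha\ge\frac{\Pr(\chi^2_{K-1}\le c_\alpha/(1-f))}{\Pr(\chi^2_{K-1}\le c_\alpha)} .
\]
As $c\to0$, $\Pr(\chi^2_{K-1}\le c)$ is asymptotically proportional to $c^{(K-1)/2}$. The ratio therefore tends to $(1-f)^{-(K-1)/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:cx}}\label{pf:cx}

We begin with two lemmas about an auxiliary experiment. Choose $k$ uniformly from $[N]$, then a uniform $k$-subset $R\subseteq[N]$, and then a uniform element $J$ of $R$.

\begin{lemma}\label{lem:kac}
Let $z_1,\dots,z_N$ be real numbers with mean $\bar z$ and variance $\sigma^2:=\frac1N\sum_i(z_i-\bar z)^2$. Let $\bar z_R$ be their mean over $R$, and let $m_+$ and $m_-$ be the expectations of the positive and negative parts of $\bar z_R$. Then $m_+m_-\le\gamma^2\sigma^2$.
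\end{lemma}

\begin{proof}
Put the numbers in uniformly random order. Let $S_k$ be the partial sums, $M_k:=\max_{0\le j\le k}S_j$ and $\Delta_k:=M_k-M_{k-1}$. We recall the argument for Kac's identity \cite{kac}. Condition on the set of the first $k$ indices. If $S_k\le0$, then $\Delta_k=0$. If $S_k>0$, then $M_k$ is the first term plus the maximal partial sum of terms $2,\dots,k$, and that maximum has the same conditional law as $M_{k-1}$. In both cases $\Delta_k$ has conditional mean $(S_k)_+/k$. In particular, $\E M_N=Nm_+$.

Since $M_k=S_k$ whenever $\Delta_k>0$, we have $M_k^2-M_{k-1}^2+\Delta_k^2=2S_k\Delta_k$. Sum over $k$ and use $\sum_k\Delta_k^2\ge M_N^2/N$. This gives
\[
N(N+1)m_+^2\le\Big(1+\frac1N\Big)\E M_N^2\le2\sum_{k=1}^N\frac{\E(S_k)_+^2}k .
\]
Add the same inequality for the numbers $-z_i$, and substitute $\E S_k^2=k^2\bar z^2+k\sigma^2\frac{N-k}{N-1}$:
\[
N(N+1)(m_+^2+m_-^2)\le N(N+1)\bar z^2+N\sigma^2 .
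\]
As $m_+-m_-=\bar z$, this is the claim $2m_+m_-\le\sigma^2/(N+1)$.
\end{proof}

\begin{lemma}\label{lem:bit}
Let $B\subseteq[N]$, $p:=|B|/N$ and $\widetilde p:=\gamma+\eta p$. There is a function $D_B(R,i)$ with values in $[0,1]$ such that
\[
\E\big(D_B(R,J)\mid R\big)=\widetilde p\qquad\text{and}\qquad\E\big(D_B(R,J)\mid J\big)=\gamma+\eta\,\one(J\in B).
\]
\end{lemma}

\begin{proof}
If $p\in\{0,1\}$, take the constant $\widetilde p$. Otherwise let $\widehat p:=|R\cap B|/|R|$, and apply Lemma~\ref{lem:kac} to $z_i:=\one(i\in B)-\widetilde p$. We get $m_+m_-\le\gamma^2p(1-p)$ and $m_--m_+=\gamma(1-2p)$. If $m_+$ exceeded $\gamma p$, then $m_-$ would exceed $\gamma(1-p)$, which is impossible. Hence
\[
\E(\widehat p-\widetilde p)_+\le\gamma p .
\]
Define $D^0:=\widetilde p$ and
\[
D^1(R,i):=\begin{cases}\one(i\in B)\,\widetilde p/\widehat p&\text{if }\widehat p\ge\widetilde p,\\[2pt] 1-\one(i\notin B)\,(1-\widetilde p)/(1-\widehat p)&\text{if }\widehat p<\widetilde p.\end{cases}
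\]
Both take values in $[0,1]$ and have conditional mean $\widetilde p$ given $R$. Furthermore,
\[
\E\big[(1-D^1)\one(J\in B)\big]=\E(\widehat p-\widetilde p)_+\le\gamma p\le(1-\widetilde p)p=\E\big[(1-D^0)\one(J\in B)\big].
\]
So some convex combination $D_B$ of $D^0$ and $D^1$ has conditional mean $1-\gamma$ given $J\in B$. Its overall mean is $\widetilde p$, which forces conditional mean $\gamma$ given $J\notin B$. By symmetry, $\E(D_B\mid J)$ depends only on whether $J\in B$.
\end{proof}

We now prove the theorem.

\paragraph{Step 1.} Let $\sigma$ be a uniform permutation of the times $[N]$, independent of $I_1^N$. Define
\[
R_s:=\{I_j:\sigma(j)\le\sigma(s)\},\qquad B_{s,\theta}:=\{i:x_s(i)>\theta\},\qquad D_s:=\int_0^1D_{B_{s,\theta}}(R_s,I_s)\,d\theta .
\]
Given all of $I_1^N$, the size of $R_s$ is uniform on $[N]$, and $R_s$ is uniform among the sets of that size containing $I_s$. This is the law of $R$ given $J=I_s$ in the auxiliary experiment. Lemma~\ref{lem:bit} therefore gives
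\[
\E(D_s\mid I_1^N)=\int_0^1\big(\gamma+\eta\one(X_s>\theta)\big)\,d\theta=\widetilde X_s .
\]
By Jensen's inequality, $\E F(\widetilde X_1^N)\le\E F(D_1^N)$.

\paragraph{Step 2.} Fix $\sigma$, and let $\mathcal G_s$ be generated by those $I_j$ with $\sigma(j)>\sigma(s)$. Then $R_s$ is $\mathcal G_s$-measurable, as is every $D_j$ with $\sigma(j)>\sigma(s)$. Given $\mathcal G_s$, the unit $I_s$ is uniform on $R_s$. By Lemma~\ref{lem:bit}, for $0\le\theta<1$ the integrand defining $D_s$ has conditional mean
\[
\gamma+\eta|B_{s,\theta}|/N=\Pr(Y_s>\theta).
\]
That integrand lies in $[0,1]$, so for $c\in[0,1]$ the quantity $(D_s-c)_+$ is at most its integral over $[c,1]$. Hence
\[
\E\big((D_s-c)_+\mid\mathcal G_s\big)\le\int_c^1\Pr(Y_s>\theta)\,d\theta=\E(Y_s-c)_+,
\]
with equality at $c=0$. Both variables take finitely many values. On a finite set, a convex function agrees with an affine function plus a nonnegative combination of the functions $(\cdot-c)_+$. Therefore
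\begin{equation}\label{eq:condcx}
\E\big(h(D_s)\mid\mathcal G_s\big)\le\E h(Y_s)\qquad\text{for every convex }h:[0,1]\to\mathbb R .
\end{equation}

\paragraph{Step 3.} Take $Y_1^N$ independent of everything else, and keep $\sigma$ fixed. In $F(D_1^N)$, replace $D_s$ by $Y_s$ one coordinate at a time, in increasing order of $\sigma(s)$. When coordinate $s$ is replaced, every other argument is either $\mathcal G_s$-measurable or one of the independent $Y_j$. By \eqref{eq:condcx}, the expectation does not decrease. Averaging over $\sigma$ gives $\E F(D_1^N)\le\E F(Y_1^N)$, which proves \eqref{eq:cx}.

\paragraph{Step 4.} For the converse, let $N$ be even, take a fixed population of $N/2$ zeros and $N/2$ ones, and use the convex function
\[
F(y):=\max_{|A|=N/2}\Big(\sum_{s\in A}y_s-\sum_{s\notin A}y_s\Big).
\]
For any $\gamma\in[0,1/2]$ we have $F(\widetilde X_1^N)=N/2-\gamma N$. The $Y_s$ are fair bits, and $F(Y_1^N)=N/2-|\sum_sY_s-N/2|$. So \eqref{eq:cx} requires
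\[
\gamma N\ge\E\Big|\sum_sY_s-\frac N2\Big|=(1+o(1))\sqrt{\frac N{2\pi}},
\]
as claimed. \qed

\subsection{Proofs of Theorems~\ref{thm:hoef} and~\ref{thm:eb}}\label{pf:cs}

\begin{proof}[Proof of Theorem~\ref{thm:hoef}]
If $\lambda$ is normal with mean zero and variance $4/m$, then
\begin{equation}\label{eq:mix}
\E_\lambda\exp\Big(\lambda S-\frac{\lambda^2v}8\Big)=\sqrt{\frac m{v+m}}\exp\Big(\frac{2S^2}{v+m}\Big),
\end{equation}
and this is at least $1/\alpha$ exactly when $|S|\ge u(v,\alpha)$. Consider the convex function
\[
F(y):=\max_{t\in[N]}\Bigg\{\frac2{t+m}\Big(\sum_{s\le t}(y_s-\widetilde\mu_s)\Big)^2-\frac12\log\frac{t+m}m\Bigg\}.
\]
The $Y_s$ are independent and lie in $[0,1]$. Hoeffding's lemma, \eqref{eq:mix} and Ville's inequality give $\Pr(F(Y_1^N)\ge z)\le e^{-z}$. Apply Corollary~\ref{cor:tail}, and note that $\sum_{s\le t}(\widetilde X_s-\widetilde\mu_s)=\eta t(\bar X_t-\bar\mu_t)$.
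\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
Set $c_1:=1/2$ and $c_s:=\bar\mu_{s-1}$ for $s\ge2$. These are nonrandom numbers in $[0,1]$. Let
\[
V_t:=\frac{\gamma t}\eta+\sum_{s\le t}(X_s-c_s)^2 .
\]

\paragraph{Step 1.} Fix $\lambda$ with $0<|\lambda|<1$, and put $h_s(y):=\log(1+\lambda(y-c_s))$. This function is strictly monotone on $[0,1]$. Apply Theorem~\ref{thm:cx} to the functions $(h_s\circ x_s-h_s(0))/(h_s(1)-h_s(0))$ and undo the affine rescaling. We find that the vector with coordinates
\[
G_s:=\eta h_s(X_s)+\gamma h_s(0)+\gamma h_s(1)
\]
is dominated in convex order by $(h_s(Y_s))_{s\le N}$.

With $a_s:=\lambda(\widetilde\mu_s-c_s)$, we have $\E e^{h_s(Y_s)-a_s}=(1+a_s)e^{-a_s}\le1$. The map $y\mapsto\max_t\sum_{s\le t}(y_s-a_s)$ is convex. Ville's inequality and the argument of Corollary~\ref{cor:tail} therefore give, for $\alpha'\in(0,1)$,
\begin{equation}\label{eq:ebville}
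\Pr\Big(\exists t\in[N]:\ \sum_{s\le t}(G_s-a_s)\ge\log(e/\alpha')\Big)\le\alpha'.
\end{equation}

\paragraph{Step 2.} For $|y|\le1$, comparing power series gives $\log(1+\lambda y)\ge\lambda y-\psi(|\lambda|)y^2$, as in \cite{fan}. Since $c_s^2+(1-c_s)^2\le1$,
\[
\sum_{s\le t}(G_s-a_s)\ge\eta\big[\lambda t(\bar X_t-\bar\mu_t)-\psi(|\lambda|)V_t\big].
\]
Use \eqref{eq:ebville} with $\lambda=\pm\lambda_j$ and $\alpha'=\alpha w_j/2$, and take a union bound. With probability at least $1-\alpha$,
\begin{equation}\label{eq:ebevent}
|\bar X_t-\bar\mu_t|\le\inf_j\frac{\psi(\lambda_j)V_t+\eta^{-1}\log\big(2e/(\alpha w_j)\big)}{t\lambda_j}\qquad\text{for all }t\in[N].
\end{equation}

\paragraph{Step 3.} Suppose \eqref{eq:ebevent} holds. We have $c_1\in C_0^E$. If $c_s\in C_{s-1}^E$ for all $s\le t$, then $\widehat V_t\ge V_t$, and so $c_{t+1}=\bar\mu_t\in C_t^E$. Induction on $t$ completes the proof.
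\end{proof}

\end{document}
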